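# The Exact Tradeoff between Depth and Total Wire Length for a Basic Pattern Recognition Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Legenstein and Maass studied the problem of deciding whether one local feature occurs to the left of another in an array of length $n$. They solved it in depth 2, with total wire length $O(n\log n)$ for threshold circuits and $O(n)$ when winner-take-all gates are added. We determine, up to constant factors, the optimal total wire length of feedforward threshold circuits with arbitrary weights for this problem at every depth. If the input ports may be placed anywhere in the plane, it is $\Theta(n\log n)$ in depth 2, $\Theta(n\log^* n)$ in depth 3, and $\Theta(n)$ from depth 4 on. If the ports lie along a line in the order of the array, with the two ports of each position adjacent, it is $\Theta(n\cdot\min\{\sqrt{\log n},\ \log n/\log d\})$ in every depth $d$ with $3\le d\le n$. In this second setting threshold circuits need depth $n^{\Omega(1)}$ to match the wire length that winner-take-all gates achieve in depth 2.

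## 1 Introduction

A circuit for sensory processing has to respond within a few gate delays, and its wiring has to fit into a limited space. Legenstein and Maass (2001) examined these two requirements on a simple visual task. Each position $i\in\{0,\dots,n-1\}$ of an array carries two binary feature detectors $a_i$ and $b_i$, and one has to compute

$$P^n_{LR}(\underline a,\underline b)=1\iff a_i=b_j=1\text{ for some }i<j .$$

They gave a circuit of depth 2 with $O(\log n)$ threshold gates and total wire length $O(n\log n)$, and proved that this number of gates is asymptotically optimal. They also gave a circuit of depth 2 and total wire length $O(n)$ that uses two winner-take-all gates. They proved no lower bound on wire length. It thus remained open whether winner-take-all gates really save wire, and how much depth threshold circuits need to make up the difference. We answer both questions.

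A *threshold gate* outputs 1 if $\sum w_ix_i\ge\theta$ and 0 otherwise, where the weights $w_i$ and the threshold $\theta$ are arbitrary reals. Circuits are feedforward, and edges may skip layers. The depth is the largest number of gates on a path. Logarithms have base 2, and $\log^*$ is the iterated logarithm. We use the layout model of (Legenstein and Maass, 2001):

*Ports and gates occupy distinct nodes of the unit grid in the plane. A gate with $k$ inputs occupies $k$ nodes, joined by an internal wire; for $k\le2$ a single node is also allowed. Any node of a gate may receive an input or deliver the output. Wires may take any route, cross, and branch. The total wire length is the sum of the lengths of all wires, including internal ones.*

We say that a layout has its *inputs on a line* if the ports of $a_i$ and $b_i$ are at $(i,0)$ and $(i,1)$. This is the situation of a circuit attached directly to a linear sensor array. Both circuits of Legenstein and Maass attain their bounds with inputs on a line: one gives each gate a constant number of rows.

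Every node of a gate that has inputs lies on a wire leading to another node. Hence the open disc of radius $1/2$ around it contains wire of length at least $1/2$. These discs are disjoint, so the number $e$ of edges and the total wire length $T$ satisfy

$$e\le 4T. \tag{1}$$

Also $e\ge 2n-2$, since $P^n_{LR}$ depends on $2n-2$ variables.

We obtain the following optimal values of $T$ for threshold circuits of depth at most $d$. The upper bounds in the first row are those of Legenstein and Maass.

| depth | freely placed inputs | inputs on a line |
|---|---|---|
| $d=2$ | $\Theta(n\log n)$ | $\Theta(n\log n)$ |
| $d=3$ | $\Theta(n\log^* n)$ | $\Theta(n\sqrt{\log n})$ |
| $4\le d\le 2^{\sqrt{\log n}}$ | $\Theta(n)$ | $\Theta(n\sqrt{\log n})$ |
| $2^{\sqrt{\log n}}\le d\le n$ | $\Theta(n)$ | $\Theta(n\log n/\log d)$ |

Theorem 2.1 gives the constructions for freely placed inputs. Theorems 2.2 and 2.5 give the matching lower bounds, which hold even for the number of edges. Theorems 3.1–3.3 treat inputs on a line. All implied constants are absolute, and the lower bounds allow any number of gates.

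Later work on these tasks studied the energy of threshold circuits for $P_{LR}$ (Suzuki et al., 2013) and the number of gates for a two-dimensional variant (Uchizawa et al., 2016). The results of (Koucký et al., 2005) on regular languages imply that $P_{LR}$ has circuits of some constant depth with $O(n)$ edges, but they do not address the least such depth or the layout. Brent and Kung (1980) showed that placing the leaves on the boundary costs a logarithmic factor in layouts of complete binary trees. That is a bound for one graph, whereas Theorem 3.3 concerns all circuits for a function.

We know of no earlier superlinear lower bound for $P_{LR}$ in threshold circuits. The wire lower bounds of (Impagliazzo et al., 1997) and (Kane and Williams, 2016) concern parity and related functions, which stay hard when most inputs receive random values. Such an assignment almost always makes $P_{LR}$ constant.

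## 2 Pattern Detection with Freely Placed Inputs

Our constructions use the standard realization of a decision list by one threshold gate, which also underlies the circuit of Legenstein and Maass. Let $y_1,\dots,y_p$ be affine forms in the available signals that take only the values 0 and 1. Give each $y_s$ a label $\epsilon_s\in\{0,1\}$. The gate

$$\sum_{s=1}^p 2^{p-s}(2\epsilon_s-1)\,y_s\ge1$$

outputs the label of the first form with value 1, and outputs 0 if there is none. We call it a *priority gate*. Its default output can be changed by appending the constant 1 to the list.

**Theorem 2.1.** *With freely placed inputs, $P^n_{LR}$ can be computed by a threshold circuit of depth 3 with total wire length $O(n\log^*n)$, and by one of depth 4 with total wire length $O(n)$.*

**Proof:** By padding with zeros we may assume $n=m^2$ with $m=2^r$. Let $\min(\underline a)$ be the first position with $a_i=1$, or $n-1$ if there is none. Let $\max(\underline b)$ be the last position with $b_i=1$, or 0 if there is none. As in (Legenstein and Maass, 2001), we compute these numbers in binary, and the output gate tests whether $\min(\underline a)<\max(\underline b)$. We save wire by first summarizing blocks of positions, in the manner of (Chandra et al., 1985). For a set $C$ of positions put $A_C=\bigvee_{i\in C}a_i$ and $B_C=\bigvee_{i\in C}b_i$.

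*Depth 3.* Put $e_0=0$ and $e_{\ell+1}=\min\{r,\ e_\ell+2^{\lfloor e_\ell/2\rfloor}\}$, until $e_h=r$. Then $h=O(\log^*n)$. Put $e_{h+1}=2r$. The blocks of level $\ell\le h$ are the aligned intervals of $2^{e_\ell}$ positions.

The first layer computes $A_C$ and $B_C$ for all blocks. For $e_\ell\le j<e_{\ell+1}$, all positions in a block of level $\ell$ agree in bit $j$. So one priority gate on the $A_C$ of level $\ell$ computes bit $j$ of $\min(\underline a)$. The bits of $\max(\underline b)$ are computed symmetrically.

The layout consists of $m$ horizontal strips, each with $m$ columns and $H=O(h)$ rows. The ports of position $ym+x$ lie in column $x$ of strip $y$. Every strip has two rows for each level and each feature. The gate $A_C$ occupies the columns of $C$ in the first of these rows, and its output wire runs along the same columns in the second. Each input needs one vertical wire of length at most $H$. So far the cost is $O(nH)$.

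Level $\ell$ has $e_{\ell+1}-e_\ell\le2^{e_\ell}$ priority gates for each feature. The $t$-th of them has its nodes in the $t$-th column of each block, on the output wire of that block. These nodes lie in $m2^{-e_\ell}$ columns of the grid. They can therefore be joined by wire of length $nH2^{-e_\ell}+m\le2nH2^{-e_\ell}$. All priority gates together cost at most

$$4nH\Big(\sum_{\ell<h}2^{-e_\ell/2}+r2^{-r}\Big)=O(nH).$$

The output gate and its $4r$ incoming wires cost $O(rmH)=O(nH)$.

*Depth 4.* Keep only the $m$ blocks that fill a strip, and write $A_y,B_y$ for their first-layer gates. For each column $x$, the second layer computes $a'_x$ by a priority gate on the list

$$a_x,\ A_0,\ a_{m+x},\ A_1,\ a_{2m+x},\ A_2,\ \dots$$

with labels $1,0,1,0,\dots$. Then $\underline a'$ is a copy of the first nonzero strip of $\underline a$, or is zero if there is none. Symmetrically we copy the last nonzero strip of $\underline b$ into $\underline b'$. With the above conventions for vectors of length $m$,

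$$\min(\underline a)=m\min(\underline A)+\min(\underline a'),\qquad \max(\underline b)=m\max(\underline B)+\max(\underline b').$$

Hence $4r$ priority gates with $m$ inputs each supply all bits to the output gate.

The strips now have constant height. The gates $A_y,B_y$ and their output wires run along strip $y$, and the gates $a'_x,b'_x$ run along column $x$. This costs $O(n)$. We lead their $4m$ outputs to a separate region by wires of length $O(m)$ each. There the last two layers cost $O(mr)$. ∎

We show next that the extra layers are necessary. The *degree* of position $i$ is the number of edges leaving $a_i$ and $b_i$.

**Theorem 2.2.** *If a threshold circuit of depth at most 2 computes $P^n_{LR}$ and all positions have degree at most $c$, where $c\ge1$, then $\log n\le300c$. Consequently every threshold circuit of depth 2 for $P^n_{LR}$ has $\Omega(n\log n)$ edges, and total wire length $\Omega(n\log n)$ in every layout.*

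The proof samples positions at the rates $1,\frac12,\frac14,\dots$ and considers small instances of $P_{LR}$ on consecutive sampled positions. Each small instance needs a first-layer gate that links two of its positions. We show that the contributions of one gate, suitably normalized and summed over all rates, are at most proportional to its fan-in. Summation over scales is familiar from superconcentrators (Pippenger, 1982). The new ingredient is Lemma 2.4, which makes it applicable to gates with arbitrary weights.

We need three immediate properties of $P_{LR}$. The first two come from (Legenstein and Maass, 2001).

**property 1:** Setting $(a_i,b_i)=(0,0)$ leaves $P_{LR}$ on the other positions. We call this *deleting* position $i$.

**property 2:** Setting $(a_i,b_i)=(0,1)$ on a prefix and $(a_i,b_i)=(1,0)$ on a suffix leaves $P_{LR}$ on the positions in between.

**property 3:** Setting $a_{2t}=b_{2t+1}=0$ for all $t$ turns $P^{2m}_{LR}$ into $P^m_{LR}$ in the variables $a'_t=a_{2t+1}$ and $b'_t=b_{2t}$. Each original position keeps exactly one free variable.

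A *first-layer gate* is a gate whose inputs are all input variables. It has the form $\sum u_ia_i+\sum v_ib_i\ge\theta$, where absent edges have weight 0. It *reads* position $i$ if it has an edge from $a_i$ or $b_i$. It is *uniform* on a set $S$ of positions if the $u_i$ with $i\in S$ are all nonnegative or all nonpositive, and the same is true of the $v_i$.

**Lemma 2.3.** *Any set of $N$ positions of degree at most $c$ has a subset of size at least $4^{-c}N$ on which all first-layer gates are uniform.*

**Proof:** For each first-layer gate choose two independent random signs, one for the $u_i$ and one for the $v_i$. Keep the positions whose nonzero weights all have the chosen signs. Each position is kept with probability at least $4^{-c}$. ∎

Fix an integer $k\ge1$. The *windows* of a set $R$ of positions are its first $k$ elements, its next $k$ elements, and so on, with fewer than $k$ elements left over. The *restriction to a window* $W$ deletes all positions outside $R$. It assigns $(0,1)$ to the positions of $R$ left of $W$, and $(1,0)$ to those right of $W$. This leaves $P^k_{LR}$ on $W$. A gate is *active* on $W$ if it is not constant under this restriction.

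Given a set $S$ and $j\ge0$, let $R_j$ contain each element of $S$ independently with probability $2^{-j}$.

**Lemma 2.4.** *Let $g$ be a first-layer gate that is uniform on $S$ and reads $f$ positions of $S$. There are numbers $\lambda_j(g)\ge0$ with $\sum_{j\ge0}\lambda_j(g)\le4f$ such that, for every $j$, the expected number of windows of $R_j$ on which $g$ is active is at most*

$$8k+2^{-j}\lambda_j(g).$$

**Proof:** The complement of $g$ is a threshold gate with negated weights, and it is active on the same windows. So two cases suffice.

**case 1:** $u_i\ge0$ and $v_i\le0$ on $S$.

Let $W_1,W_2,\dots$ be the windows from left to right. Under the restriction to $W_t$, the weighted sum is largest when all of $W_t$ is set to $(1,0)$, and smallest when all of $W_t$ is set to $(0,1)$. The minimizing input for $W_t$ is the maximizing input for $W_{t+1}$. Hence there are numbers $\sigma_0\ge\sigma_1\ge\cdots$ such that $g$ is active on $W_t$ exactly if $\sigma_t<\theta\le\sigma_{t-1}$. This holds for at most one $t$, and we take $\lambda_j(g)=0$.

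**case 2:** $u_i\ge0$ and $v_i\ge0$ on $S$.

If $\theta\le0$, then $g$ is never active. Otherwise we scale so that $\theta=1$. For a window $W$ of $R\subseteq S$, let $F_W$ be the contribution of the fixed variables to the weighted sum, and let $w(W)=\sum_{i\in W}(u_i+v_i)$. The gate is active on $W$ exactly if

$$F_W<1\le F_W+w(W). \tag{2}$$

Call a weight *heavy* if it is at least $1/(4k)$. If $g$ is active on $W$, then fewer than $4k$ positions of $R$ right of $W$ have a heavy $u_i$. So among the windows that contain a heavy $u_i$, the gate can be active only on the last $4k$. Among those that contain a heavy $v_i$, it can be active only on the first $4k$. This accounts for the term $8k$.

Now suppose that $g$ is active on a window $W$ with no heavy weight. Then $w(W)<1/2$, and (2) gives $1/2<F_W<1$. For $i\in S$ define

$$F_i(R)=\sum_{l\in R,\ l>i}u_l+\sum_{l\in R,\ l<i}v_l .$$

The window contains a position $i$ that $g$ reads. For this position $F_W\le F_i(R)\le F_W+w(W)$, and so $1/2<F_i(R)<3/2$. The value $F_i(R_j)$ is independent of the event $i\in R_j$. Hence the expected number of such windows is at most $2^{-j}\lambda_j(g)$, where

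$$\lambda_j(g)=\sum_{i\in S\text{ read by }g}\Pr\big[\,1/2<F_i(R_j)<3/2\,\big].$$

It remains to sum over $j$ for fixed $i$. Couple the samples so that $R_{j+1}$ keeps each element of $R_j$ independently with probability $1/2$. Let $\tau$ be the first $j$ with $F_i(R_j)<3/2$; it is almost surely finite. Each further step halves $F_i$ in expectation, so $\mathrm E\,F_i(R_{\tau+t})\le\frac32 2^{-t}$. Markov's inequality yields

$$\sum_{j\ge0}\Pr[1/2<F_i(R_j)<3/2]\le\sum_{t\ge0}\Pr[F_i(R_{\tau+t})>1/2]\le\sum_{t\ge0}\min\{1,3\cdot2^{-t}\}<4 .\qquad∎$$

**Proof of Theorem 2.2:** By Lemma 2.3, all first-layer gates are uniform on some set $S$ of $m\ge4^{-c}n$ positions. Let $f(g)$ be the number of positions of $S$ that the first-layer gate $g$ reads. Then $\sum_g f(g)\le cm$. Take $k=4$. Say that $g$ *links* a window if it is active on that window and reads at least two of its positions.

Every window is linked by some first-layer gate. Otherwise, under the restriction to that window, the weighted sum of the output gate would have the form $\sum_{i=0}^3\phi_i(a_i,b_i)$, where we have renumbered the positions. Describe an input by the set of its free variables with value 1. The inputs $\{a_0,b_1\}$ and $\{a_2,b_3\}$ must be accepted, and the inputs $\{a_0,a_2\}$ and $\{b_1,b_3\}$ must be rejected. But the weighted sums of the first two inputs have the same total as those of the last two, a contradiction.

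Let $N_j(g)$ be the expected number of windows of $R_j$ that $g$ links, and write $f=f(g)$. Lemma 2.4 gives $2^jN_j(g)\le32\cdot2^j+\lambda_j(g)$. Counting sampled pairs of positions gives $2^jN_j(g)\le 2^{-j}f^2/2$. We use the first bound for $2^j\le f$ and the second for $2^j>f$, and obtain

$$\sum_{j\ge0}2^jN_j(g)\le64f+4f+f=69f .$$

The expected number of windows of $R_j$ is at least $2^{-j}m/4-1$. With $J=\lfloor\log m\rfloor$ it follows that

$$\frac{Jm}{4}-m\ \le\ \sum_{j<J}2^j\sum_gN_j(g)\ \le\ 69cm .$$

Thus $J\le276c+4$, and $\log n\le J+1+2c\le300c$.

For an arbitrary circuit of depth 2 with $e$ edges, put $c=\lceil2e/n\rceil$ and delete the positions of degree above $c$. At least $n/2$ positions remain, so $\log(n/2)\le300c$. This and (1) prove the second statement. ∎

The same lemma allows us to remove the first layer from a circuit of depth 3.

**Theorem 2.5.** *Every threshold circuit of depth at most 3 for $P^n_{LR}$ has $\Omega(n\log^*n)$ edges, and total wire length $\Omega(n\log^*n)$ in every layout.*

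As in the lower bounds of (Dolev et al., 1983) for superconcentrators, we find a wide range of fan-ins that the circuit hardly uses. On a suitable window, the first-layer gates above this range become constant, and those below it read at most one position.

**Proof:** By Theorem 2.2 we may assume that the output gate is not a first-layer gate. Let the circuit have $e$ edges, and put $c=\lceil2e/n\rceil$. By Lemma 2.3 there is a set $S$ of $m\ge4^{-c}n/2$ positions of degree at most $c$ on which all first-layer gates are uniform. Define $f(g)$ as before, so that $\sum_gf(g)\le cm$. Put

$$K_0=c4^c,\qquad k_t=2^{2400K_t^2+2},\qquad K_{t+1}=2^{3k_t^2}.$$

Note that $e\le K_0m$.

We will show that $m<K_{4c}$. Since $\log^*K_{t+1}\le\log^*K_t+O(1)$ and $n\le2\cdot4^cm$, this gives $\log^*n=O(c)=O(e/n)$. The theorem then follows from (1).

Suppose that $m\ge K_{4c}$. For some $t<4c$, the first-layer gates with $K_t<f(g)\le K_{t+1}$ satisfy $\sum f(g)\le m/4$. Write $K=K_t$ and $k=k_t$. Call a first-layer gate *small* if $f(g)\le K$, *large* if $f(g)>2^{3k^2}$, and *medium* otherwise. There are at most $cm2^{-3k^2}$ large gates.

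Define the *load* of a position in $S$ as its degree plus the total fan-out of the small gates that read it. Each edge is counted in at most $K$ loads, so the loads sum to at most $Ke\le K^2m$. Remove from $S$ the positions with load above $4K^2$, and those read by a medium gate. The remaining set $S'$ has at least $m/2$ elements.

We sample from $S'$ and use windows of size $k$. By Lemma 2.4 there is a $j$ with $k^2\le j<2k^2$ and

$$\sum_{g\text{ large}}\lambda_j(g)\le 4cm/k^2 .$$

Call a window of $R_j$ *spoiled* if a large gate is active on it, or if a small gate reads two of its positions. The small gates read at most $\sum_{g\text{ small}}f(g)^2\le cKm$ pairs of positions. Hence the expected number of spoiled windows is at most

$$2^{-j}m\Big(8kc\,2^{j-3k^2}+\frac{4c}{k^2}+cK2^{-j}\Big)\le2^{-j}m\cdot\frac{3}{10k}.$$

Here each of the three terms is at most $1/(10k)$, because $c\le K\le k/40$. Since $m\ge2^{3k^2}$, the expected number of all windows is at least

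$$2^{-j}m\Big(\frac1{2k}-\frac{2^j}{m}\Big)\ge2^{-j}m\cdot\frac{4}{10k}.$$

So some sample has an unspoiled window. Restrict the circuit to this window and apply property 3. The circuit now computes $P^{k/2}_{LR}$. All large and medium gates are constant. Every small gate computes a constant, or $z$ or $1-z$ for a single free variable $z$.

We substitute these expressions into the successors of the first-layer gates. This gives a threshold circuit of depth at most 2. The number of edges leaving a free variable is at most the load of its original position, so every position of the new instance has degree at most $8K^2$. Theorem 2.2 gives $\log(k/2)\le2400K^2$, contrary to the definition of $k$. ∎

## 3 Pattern Detection with Inputs on a Line

With inputs on a line, a gate that spans the array costs $\Omega(n)$ even if it has few inputs. Computing all bits of $\min(\underline a)$ by such gates is therefore too expensive. The next circuit computes just one digit of the first $a$ and of the last $b$, in a large base. Its weights select the relevant digit automatically.

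**Theorem 3.1.** *With inputs on a line, $P^n_{LR}$ can be computed by a threshold circuit of depth 3 with total wire length $O(n\sqrt{\log n})$.*

**Proof:** We may assume that $n$ is a power of 2. Order the $2n$ variables as $b_0,a_0,b_1,a_1,\dots$. Let $x$ be the first $a$-variable with value 1, and let $y$ be the last $b$-variable with value 1. Then $P^n_{LR}=1$ exactly if both exist and $x$ precedes $y$.

Put $r=\lceil\sqrt{\log 2n}\,\rceil$, $q=2^r$ and $h=\lceil(\log 2n)/r\rceil\le r$. For $0\le\ell\le h$, the blocks of level $\ell$ are the aligned intervals of $\min\{q^\ell,2n\}$ variables. They form a tree in which each inner block has between 2 and $q$ children. The *index* of a non-root block is its number among its siblings, counted from the left starting at 0.

*First layer.* For each inner block $C$ we compute the OR $A_C$ of its $a$-variables, the OR $B_C$ of its $b$-variables, and the OR $O_C$ of all its variables. For leaves these values need no gates. Call $C$ *mixed* if $A_C=B_C=1$, *$a$-pure* if $A_C=1$ and $B_C=0$, and *$b$-pure* if $A_C=0$ and $B_C=1$. The indicators of these three conditions are the linear forms

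$$M_C=A_C+B_C-O_C,\qquad O_C-B_C,\qquad O_C-A_C .$$

Thus priority gates in the second layer can use them.

*Second layer.* For $1\le\ell\le h$ let $\alpha_\ell$ indicate that $x$ exists and its block of level $\ell$ is mixed. This is a priority gate: scan level $\ell$ from the left, with label 1 for "mixed" and label 0 for "$a$-pure". Define $\beta_\ell$ symmetrically for $y$.

Next list all non-root blocks by their left ends, with larger blocks first in case of ties. Use $r$ priority gates to compute the bits of the index $\xi$ of the first $a$-pure block in this list. Symmetrically, list the non-root blocks by their right ends from right to left, again with larger blocks first, and compute the index $\eta$ of the first $b$-pure block. Both numbers default to 0.

*Output gate.* Consider the linear form

$$E=2\sum_{C\text{ inner}}M_C-\sum_{\ell=1}^h(\alpha_\ell+\beta_\ell).$$

It equals the number of mixed blocks that do not contain $x$ plus the number of mixed blocks that do not contain $y$. The output gate tests whether

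$$qE+\eta-\xi-q(1-M_{\rm root})\ge1. \tag{3}$$

We check correctness in three cases, using $|\eta-\xi|\le q-1$.

**case 1:** $x$ or $y$ does not exist. Then no block is mixed, so (3) fails, as required.

**case 2:** Both exist and $E\ge1$. Then (3) holds. If $y$ preceded $x$, every mixed block would contain a variable at or before $y$ and a variable at or after $x$. It would then contain both $x$ and $y$, which would give $E=0$. So $x$ precedes $y$, as required.

**case 3:** Both exist and $E=0$. Let $D$ be the smallest block that contains $x$ and $y$. Let $X\ni x$ and $Y\ni y$ be the corresponding children of $D$. Neither is mixed, since $E=0$. So $X$ is $a$-pure, while all its proper ancestors are mixed. Any other $a$-pure block is either a descendant of $X$ or begins after $x$. Hence $\xi$ is the index of $X$. Likewise $\eta$ is the index of $Y$. Now (3) says $\xi<\eta$, which holds exactly if $x$ precedes $y$.

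*Layout.* The first-layer gates of one level share four rows, and each lies in the columns of its block. The three outputs of an inner block are delivered in the column of the first variable of its second child. This variable determines the block, which is the smallest block containing the variable and its predecessor. So each column carries at most eight signals, including its two inputs.

Each of the $2h+2r+1$ remaining gates gets a constant number of rows of length $O(n)$. There are $O(r)$ rows in all, and each of the signals just described is distributed by one vertical wire of length $O(r)$. The $2h+2r$ edges from the second layer to the output gate cost $O(n)$ each. The total is $O(nr)$. ∎

For very large depth a simpler circuit is better.

**Theorem 3.2.** *For $3\le d\le n$ and inputs on a line, $P^n_{LR}$ can be computed by a threshold circuit of depth at most $d$ with total wire length $O(n\log n/\log d)$.*

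**Proof:** Put $q=d-1$ and $h=\lceil\log_qn\rceil$. A block of level $\ell$ consists of the positions $i$ with a common value of $\lfloor i/q^\ell\rfloor$. For each block of level $1,\dots,h$, with children $C_1,C_2,\dots$, put $p_0=0$ and compute

$$p_s=p_{s-1}\vee\bigvee_{i\in C_s}a_i,\qquad w_s=p_{s-1}\wedge\bigvee_{i\in C_s}b_i .$$

Both are threshold gates; the second tests $|C_s|\,p_{s-1}+\sum_{i\in C_s}b_i\ge|C_s|+1$. Both have depth at most $q$. The output is the OR of all $w_s$ of all blocks. It is correct because any two positions lie in different children of the smallest block that contains both.

Each level gets a constant number of rows. We place $p_s$, $w_s$, and the node of the output gate that receives $w_s$ in the columns of $C_s$. The wires of one level then have length $O(n)$. Each input needs one vertical wire of length $O(h)$, and one more such wire joins the rows of the output gate. The total is $O(nh)$. ∎

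At every depth, the better of these two circuits is optimal.

**Theorem 3.3.** *With inputs on a line, every threshold circuit of depth at most $d$ for $P^n_{LR}$, where $d\ge2$, has total wire length*

$$\Omega\big(n\cdot\min\{\sqrt{\log n},\ \log n/\log d\}\big).$$

This time we look for a range of *lengths* that the circuit hardly uses. We choose positions so far apart that shorter wires cannot connect them within depth $d$, yet so close together that few longer wires pass by. The gates of these longer wires are then made constant by the elimination step of (Legenstein and Maass, 2001). We include a short proof of that step.

**Lemma 3.4.** *For every threshold function $g$ of the variables of $P^{64t}_{LR}$, some restriction makes $g$ constant and leaves $P^t_{LR}$ on the free variables.*

**Proof:** By the pigeonhole principle $g$ is uniform on some set of $6t$ positions. Split this set into three windows of size $2t$. It suffices to find a window on which $g$ is not active, since surplus positions can be deleted. If the $u_i$ and $v_i$ have opposite signs, case 1 of Lemma 2.4 provides one.

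Otherwise we may assume that all these weights are nonnegative. If the $u_i$ of the middle window sum to at least $\theta$, then $g$ is constant on the first window. If its $v_i$ do, then $g$ is constant on the third. If neither holds, the middle window has total weight below $2\theta$. In that case keep its $t$ positions with the smallest $u_i+v_i$, and delete all other positions. Then $g$ is constantly 0. ∎

**Proof of Theorem 3.3:** Let $T$ be the total wire length, and put $c=\lceil T/n\rceil$. We regard each input port, together with its outgoing wires, as a gate that copies its variable. A path then has at most $d+1$ gates.

For each gate $v$, project its nodes, its internal wire and its outgoing wires onto the horizontal axis. The result is an interval $I_v$. The intervals of two gates joined by an edge intersect, and $\sum_v|I_v|\le cn$.

Put $Q=192(d+1)64^{16c}$. We will show that $n<Q^{16c}$, that is,

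$$\log n<16c\,\big(96c+\log(192(d+1))\big).$$

This proves the theorem, since $T=\Omega(n)$ implies $T=\Omega(cn)$.

Suppose that $n\ge Q^{16c}$. For some $t<16c$, the intervals with $Q^t<|I_v|\le Q^{t+1}$ have total length at most $n/16$. Let $U$ be their union. Put

$$K=Q^t,\qquad L=QK,\qquad \rho=2(d+1)K .$$

Then $2\rho\le L\le n$. Call a gate $v$ *long* if $|I_v|>L$.

*Step 1: most inputs do not travel far without long gates.* Call position $i$ *tame* if the following holds: on every path that starts at $a_i$ or $b_i$ and contains no long gate, all intervals lie in $[i-\rho,i+\rho]$.

If $i$ is not tame, the union of the intervals on a violating path is an interval $J\ni i$ with $|J|>\rho$. Those of length at most $K$ cover at most $(d+1)K<|J|/2$ of it. The rest of $J$ lies in $U$, so $|J|\le2|J\cap U|$.

We now use the covering argument of the one-dimensional maximal inequality. Take a minimal family of these intervals $J$ that covers all positions that are not tame. By minimality no point lies in three of them. Hence their lengths sum to at most $4|U|$. Each contains at most $|J|+1\le2|J|$ positions. So at most $8|U|\le n/2$ positions are not tame.

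*Step 2: choice of positions.* Divide the array into at most $2n/L$ segments of $L$ consecutive positions, the last one possibly shorter. A long gate $v$ is *near* a segment if $I_v$ has distance at most $\rho$ from one of its positions. It is near at most

$$(|I_v|+2\rho)/L+2\le4|I_v|/L$$

segments. So there are at most $4cn/L$ such incidences. The segments with more than $16c$ near long gates therefore contain at most $n/4$ positions in total.

It follows that some segment contains at least $L/8$ tame positions and has at most $16c$ near long gates. Let $\Lambda$ be the set of these gates. Taking every $(2\rho+1)$-th tame position of this segment, we can choose

$$L/(24\rho)=4\cdot64^{16c}$$

tame positions with pairwise distances greater than $2\rho$. Delete all other positions and apply property 3. The circuit now computes $P^m_{LR}$ with $m=2\cdot64^{16c}$, and different free variables belong to different chosen positions.

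*Step 3: elimination.* Consider a path that starts at a free variable at position $i$ and avoids $\Lambda$. It contains no long gate. Indeed, by tameness the interval of its first long gate would meet $[i-\rho,i+\rho]$, and so this gate would belong to $\Lambda$. Consequently all intervals on the path lie in $[i-\rho,i+\rho]$. These ranges are disjoint for different free variables. Hence each gate outside $\Lambda$ is a function of its ancestors in $\Lambda$ and of at most one free variable.

Process the gates of $\Lambda$ in topological order. Once the earlier ones are constant, each input of the current gate depends on at most one free variable. The current gate is then a threshold function of the free variables. Lemma 3.4 makes it constant, at the cost of dividing the size of the instance by 64.

After at most $16c$ steps all gates of $\Lambda$ are constant. The output then depends on at most one free variable. But the circuit still computes $P^{m'}_{LR}$ for some $m'\ge2$, which depends on at least two. This is a contradiction. ∎

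## 4 Discussion

The threshold circuit of Legenstein and Maass has optimal total wire length among all threshold circuits of depth 2, whatever their size, weights and layout. Their winner-take-all circuit therefore saves a factor $\Theta(\log n)$ that threshold gates cannot recover at the same depth. The depth needed to recover it depends strongly on where the inputs are. With freely placed inputs, four layers are necessary and sufficient for linear total wire length. With inputs on a line, depth $n^{\Omega(1)}$ is necessary and sufficient, and increasing the depth from 3 to $2^{\sqrt{\log n}}$ gains at most a constant factor.

Like the original threshold circuit, the circuits of Theorems 2.1 and 3.1 use exponentially growing weights. Our lower bounds apply to all weights. We do not know whether all of them can be matched with polynomially bounded integer weights.

## References

Brent, R. P., Kung, H. T. (1980). On the area of binary tree layouts. *Information Processing Letters*, 11(1):46–48.

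Chandra, A. K., Fortune, S., Lipton, R. (1985). Unbounded fan-in circuits and associative functions. *Journal of Computer and System Sciences*, 30(2):222–234.

Dolev, D., Dwork, C., Pippenger, N., Wigderson, A. (1983). Superconcentrators, generalizers and generalized connectors with limited depth. *Proc. 15th ACM Symposium on Theory of Computing*, 42–51.

Impagliazzo, R., Paturi, R., Saks, M. E. (1997). Size-depth tradeoffs for threshold circuits. *SIAM Journal on Computing*, 26(3):693–707.

Kane, D. M., Williams, R. (2016). Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits. *Proc. 48th ACM Symposium on Theory of Computing*, 633–643.

Koucký, M., Pudlák, P., Thérien, D. (2005). Bounded-depth circuits: separating wires from gates. *Proc. 37th ACM Symposium on Theory of Computing*, 257–265.

Legenstein, R. A., Maass, W. (2001). Neural circuits for pattern recognition with small total wire length. *Electronic Colloquium on Computational Complexity*, Report TR01-071.

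Pippenger, N. (1982). Superconcentrators of depth 2. *Journal of Computer and System Sciences*, 24(1):82–90.

Suzuki, A., Uchizawa, K., Zhou, X. (2013). Energy-efficient threshold circuits detecting global pattern in 1-dimensional arrays. *RIMS Kôkyûroku*, 1849.

Uchizawa, K., Yashima, D., Zhou, X. (2016). Threshold circuits detecting global patterns in two-dimensional maps. *Journal of Graph Algorithms and Applications*, 20(1):115–131.
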